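\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Pot}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{The leading-order cost of finite-variance gradient noise in\\
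strongly log-concave sampling, and the role of momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, how many stochastic gradients are needed to sample to accuracy $\varepsilon$ as $\varepsilon\to0$. The negative log-density is $\alpha$-strongly convex and $\beta$-smooth with minimiser in a known ball. The gradient estimator is unbiased, with covariance at most a known matrix $\Sigma$ at every point. The answer is $\norm{\Sigma}_F/(\alpha\varepsilon)$, where $\norm{\cdot}_F$ is the Frobenius norm, with no logarithm and no further dependence on the dimension or on $\kappa=\beta/\alpha$. It holds in Wasserstein distance of order two, in total variation and in the square root of relative entropy. The upper bound is non-asymptotic and is attained by Hamiltonian Monte Carlo with trimmed gradients; the lower bound applies to all algorithms. In contrast, stochastic gradient Langevin dynamics with a constant stepsize at most $1/\beta$ and any translation-equivariant gradient estimator is slower, for small $\varepsilon$, by a factor of order at least $(\kappa/\log(2\kappa))^{1/2}$. The main new tool is a Gaussian convolution inequality in relative entropy that remains valid away from equilibrium.
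\end{abstract}

\section{Introduction}

Let $\pi(dx)\propto\exp(-V(x))dx$ be a probability measure on $\R^d$, for instance a Bayesian posterior, with $V$ being $\alpha$-strongly convex and $\beta$-smooth, and put $\kappa=\beta/\alpha$. Suppose that $\nabla V$ is available only through a random estimator
\[
 g(x,\omega)=\nabla V(x)+\eta(x,\omega),\qquad \E_\omega\eta(x,\omega)=0.
\]
A \emph{query} at $x$ draws a fresh $\omega$ and returns $g(x,\omega)$. The best known sampler in this setting is stochastic gradient Langevin dynamics \cite{WT11},
\begin{equation}\label{eq:SGLD}
 X_{k+1}=X_k-hg(X_k,\omega_{k+1})+\sqrt{2h}Z_{k+1},
\end{equation}
where $h>0$ is the stepsize and the $Z_k$ are independent standard Gaussian vectors. We ask how many queries are needed to reach accuracy $\varepsilon$ when only second moments of $\eta$ are controlled, and whether a method of the form \eqref{eq:SGLD} can attain this number.

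Write $\sigma_2^2$ for the total variance of $\eta$. The analysis of \cite{DK19} gives a noise cost of order $\sigma_2^2/(\alpha\varepsilon^2)$ for \eqref{eq:SGLD}, up to a logarithm. Better bounds hold under stronger tail assumptions \cite{DNR23,LW25,XR26}. Paulin and Whalley \cite{PW26a} use a Gaussian convolution inequality to reduce $\varepsilon^{-2}$ to $\varepsilon^{-1}$ in $W_2$ under a fourth moment assumption. They also show, by a spiked-noise example, that \eqref{eq:SGLD} has no first-order bias bound under a variance constraint alone. In the tensorised example the noise has covariance $\sigma^2I_d$, yet the worst-case bias at $h=d^{-1/2}$ grows as $d^{1/4}$. For a kinetic scheme, \cite{PW26b} gives a first-order $W_1$ bound in terms of $\sigma_2^2$, while the first-order $W_2$ bounds again need tail control.

For general algorithms, oracle lower bounds were studied in \cite{CBL22}. Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR26} show that, in total variation and under bounded variance, the complexity lies between $\Omega(\sigma_2^2/(\alpha\varepsilon))$, proved in dimension one, and $\widetilde{\mathcal O}(\kappa\sqrt d\,\{1+\sigma_2^2/(\alpha\varepsilon)\})$. Ou and Wang \cite{OW26} obtain the sharp order $\log(1+\kappa)+\sigma_2^2/(\alpha\varepsilon)$ in each fixed dimension, with constants depending on $d$. For covariance $\sigma^2I_d$, the second moment bounds of \cite{PW26a} and \cite{CCDR26} scale as $d/\varepsilon^2$ and $d^{3/2}/\varepsilon$, respectively.

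Here we find the leading term in every dimension and for every covariance bound. Suppose that the covariance of $\eta(x,\omega)$ is at most a known matrix $\Sigma$ for all $x$, and that the minimiser of $V$ lies within $\sqrt{d/\alpha}$ of the origin. We prove that the minimax number of queries satisfies
\begin{equation}\label{eq:main}
 \frac{\norm{\Sigma}_F}{200\,\alpha\varepsilon}\leq N^\star(\varepsilon)\leq
 C\frac{\norm{\Sigma}_F}{\alpha\varepsilon}
 +\widetilde{\mathcal O}\left(\frac{\norm{\Sigma}_\op}{\alpha}+\sqrt{\frac{\tr\Sigma}{\alpha}}+\frac{\kappa^{3/4}d^{1/3}}{\varepsilon^{2/3}}\right),
 \qquad 0<\varepsilon\leq\frac1{40},
\end{equation}
where $C$ is universal and $\widetilde{\mathcal O}$ hides logarithms of $\kappa d/\varepsilon$. For $\Sigma=\sigma^2I_d$ the leading term scales as $\sqrt d/\varepsilon$. If only the total variance is bounded, the same proof gives the leading term $\sigma_2^2/(\alpha\varepsilon)$. This removes from the noise term the factor $\kappa\sqrt d$ and the logarithms of \cite{CCDR26}, and the dimension-dependent constant of \cite{OW26}. We do not claim that the lower-order terms in \eqref{eq:main} are optimal.

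The upper bound is attained by a scheme with momentum, and we show that this matters. Replace $g$ in \eqref{eq:SGLD} by any translation-equivariant function of a minibatch, such as a trimmed mean or a median of means. For constant $h\leq1/\beta$ and small $\varepsilon$, the worst-case cost still exceeds the optimum by a factor of order at least $(\kappa/\log(2\kappa))^{1/2}$. Informally, a spike in \eqref{eq:SGLD} moves the position, whose law may be as narrow as $\beta^{-1/2}$, so spikes must be cut at that scale, and cutting creates bias. In a Hamiltonian scheme a spike moves the momentum, whose law is a standard Gaussian whatever the target.

Our starting point is the convolution method and the tensorised spikes of \cite{PW26a,PW26b}. Their inequalities concern an exactly Gaussian vector, whereas the momentum along a trajectory is only close to Gaussian. We prove an inequality for this situation and combine it with the Wasserstein acceleration estimate of Lu \cite{Lu26}. Section~\ref{sec:scheme} gives the assumptions and the scheme, and Section~\ref{sec:conv} the convolution inequality. Sections~\ref{sec:bias} and~\ref{sec:complexity} contain the convergence and complexity bounds. Section~\ref{sec:lower} proves the two lower bounds.

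\section{Assumptions and the scheme}\label{sec:scheme}

We write $W_2$, $\TV$ and $\KL$ for the Wasserstein distance of order two, the total variation distance and the relative entropy, and $\gamma=\Normal(0,I_d)$. For a random vector $Y$ with density $\rho$, let $\Ent(Y)=\int\rho\log\rho$. The letters $c,C$ denote positive universal constants, which may change from line to line. If $-\nabla^2\log\nu\succeq I_d$, the Talagrand and logarithmic Sobolev inequalities \cite{OV00} give
\begin{equation}\label{eq:T2}
 W_2^2(\mu,\nu)\leq2\KL(\mu\,|\,\nu)\leq\int\norm{\nabla\log(d\mu/d\nu)}^2d\mu .
\end{equation}

\begin{assumption}\label{ass:V}
We have $V\in C^2(\R^d)$ and $\alpha I_d\preceq\nabla^2V\preceq\beta I_d$ for known constants $0<\alpha\leq\beta$.
\end{assumption}

\begin{assumption}\label{ass:noise}
The error $\eta$ is jointly measurable and centred. Its covariance $\Sigma_x=\E_\omega\eta(x,\omega)\eta(x,\omega)^\top$ satisfies one of the following conditions.
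\begin{itemize}
\item[(a)] $\Sigma_x\preceq\Sigma$ for all $x$, for a known $\Sigma\neq0$. We then put $\sigma^2=\norm{\Sigma}_\op$, $\sigma_2^2=\tr\Sigma$ and $s=\norm{\Sigma}_F$.
\item[(b)] $\norm{\Sigma_x}_\op\leq\sigma^2$ and $\tr\Sigma_x\leq\sigma_2^2$ for all $x$, for known $0<\sigma\leq\sigma_2\leq\sqrt d\,\sigma$. We then put $s=\sigma\sigma_2$.
\end{itemize}
\end{assumption}

Case (b) needs no knowledge of the directions of the noise, and with $\sigma=\sigma_2$ it is the usual bounded variance model. Neither case requires higher moments or continuity of $\eta$ in $x$. Variances that grow with $x$ are treated in Corollary~\ref{cor:growth}.

The change of variables $x\mapsto\sqrt\alpha x$ replaces $(\alpha,\beta,\Sigma_x)$ by $(1,\kappa,\Sigma_x/\alpha)$. We therefore take $\alpha=1$ in Sections~\ref{sec:scheme}--\ref{sec:bias} and in all proofs.

Put $\lambda_j=2^{1-j}\sigma^2$. There are finitely many orthogonal projections $Q_1,Q_2,\dots$ summing to $I_d$, and numbers $t_j\geq0$, such that for all $x$
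\begin{equation}\label{eq:blocks}
 \norm{Q_j\Sigma_xQ_j}_\op\leq\lambda_j,\qquad \tr(Q_j\Sigma_x)\leq t_j,\qquad
 \sum_{l\leq j}t_l\lambda_j\leq2\sum_lt_l\lambda_l\leq4s^2,
\end{equation}
where the first sum runs over pairs $(l,j)$. In case (b), take $Q_1=I_d$ and $t_1=\sigma_2^2$. In case (a), let $Q_j$ be the spectral projection of $\Sigma$ for $(\lambda_j/2,\lambda_j]$, add the kernel of $\Sigma$ to the range of $Q_1$, and take $t_j=\tr(Q_j\Sigma)$. We write $Q_{\leq j}=Q_1+\dots+Q_j$, with $Q_{\leq0}=0$. In both cases $\sigma_2^2\leq\sqrt d\,s$.

The scheme has two integer parameters, a number of steps $K$ and a batch size $m$. Set
\[
 h=4/K,\qquad n=m/h,\qquad r=n/20,\qquad \delta=s/n .
\]
The \emph{trimmed gradient} $\widehat g(x)$ is computed from $4m$ queries at $x$.
\begin{enumerate}
\item Make $m$ queries. Let $g_0$ be the first reply with the largest number of these replies within distance $2r$ of it.
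\item Make $2m$ queries, and retain the replies within distance $4r$ of $g_0$. If there are at least $m$, call the first $m$ of them $g_1',\dots,g_m'$.
\item Make $m$ queries, with replies $g_1,\dots,g_m$. If fewer than $m$ replies were retained in step~2, return the mean of the $g_i$. Otherwise let $\Pi_i=Q_{\leq j}$ for the largest $j$ with $\norm{Q_{\leq j}(g_i-g_0)}\leq4r$, and return
\[
 \widehat g(x)=\frac1m\sum_{i=1}^m\{\Pi_ig_i+(I_d-\Pi_i)g_i'\}.
\]
\end{enumerate}
Step~1 is the majority rule of Nemirovski and Yudin; see \cite{HS16}. In case (b), step~3 simply replaces each outlier by a retained reply. In case (a), the noisiest directions are the last to be replaced, and this ordering produces the Frobenius norm.

One \emph{transition} starts from $X_0\sim\mu$ and an independent momentum $P_0\sim\gamma$. Draw $u_0,\dots,u_{K-1}$ independently and uniformly from $(0,1)$. On the time interval $[0,4]$ let $\dot X_t=P_t$, where $P_t$ is constant except for the kicks
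\begin{equation}\label{eq:scheme}
 P_t=P_{t-}-h\widehat g(X_t)\qquad\text{at }t=(k+u_k)h,\quad 0\leq k<K.
\end{equation}
Return the position at an independent time with density $(4-t)/8$ on $[0,4]$. We denote its law by $\mu R_{K,m}$. A transition uses at most $4mK$ queries. Hamiltonian dynamics with stochastic gradients appear in \cite{CFG14}, randomised evaluation times in \cite{SL19,BM25}, and random durations of this kind in \cite{MSWW26}.

We first show that $\widehat\eta(x)=\widehat g(x)-\nabla V(x)$ is a mean of bounded centred vectors, up to an error of order $\delta$.

\begin{lemma}\label{lem:trim}
Suppose Assumption~\ref{ass:noise} holds, $m\geq4+\log d$ and $n\geq120\sigma_2$, and fix $x$. There is a $\sigma$-field $\mathcal G$ such that
\[
 \widehat\eta(x)=b+\frac1m\sum_{i=1}^m\zeta_i,
\]
where $b$ is $\mathcal G$-measurable and $\E\norm b^2\leq C\delta^2$. Given $\mathcal G$, the $\zeta_i$ are independent, identically distributed and centred, with $\norm{\zeta_i}\leq n$ and covariance $M$ satisfying $\norm M_F\leq9s$, $\norm M_\op\leq6\sigma^2$ and $\tr M\leq3\sigma_2^2$. In particular,
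\begin{equation}\label{eq:moments}
 \norm{\E\widehat\eta(x)}\leq C\delta,\qquad \E\norm{\widehat\eta(x)}^2\leq C\delta^2+3\sqrt d\,\delta/h .
\end{equation}
\end{lemma}

\begin{proof}
A reply has an error of norm greater than $r$ with probability at most $p=\sigma_2^2/r^2\leq1/36$. Let $A$ be the event that $\norm{g_0-\nabla V(x)}\leq3r$ and that at least $m$ replies are retained. The first condition holds if more than half of the errors in step~1 have norm at most $r$, because two majorities intersect. When it holds, each reply in step~2 with error at most $r$ is retained. Hence
\[
 \Prob(A^c)\leq2^mp^{m/2}+4^mp^m\leq8p\,3^{-(m-2)}\leq p/d .
\]
Let $\mathcal G$ be generated by the replies in step~1, the set of retained indices, and $\widehat\eta1_{A^c}$.

On $A^c$ put $b=\widehat\eta$ and $\zeta_i=0$. If the first condition fails, bound $\norm{\widehat\eta}^2$ by $m^{-1}$ times the sum of the $3m$ squared errors of steps~2 and~3, which are independent of $g_0$. On the rest of $A^c$, the vector $\widehat\eta$ is the mean of the errors of step~3, which are independent of steps~1 and~2. Thus $\E[\norm b^2;A^c]\leq3\sigma_2^2p/d\leq3s^2/r^2$.

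Now work on $A$, conditionally on $\mathcal G$. Let $\eta_i,\eta_i'$ be the errors of $g_i,g_i'$. They are all independent, and each $\eta_i'$ has the law of $\eta(x,\omega)$ conditioned on the same event, of probability at least $1/2$. Therefore $\E\eta_i'\eta_i'^\top\preceq2\Sigma_x$. Put
\[
 \widetilde\zeta_i=\Pi_i\eta_i+(I_d-\Pi_i)\eta_i',\qquad b=\E\widetilde\zeta_i,\qquad\zeta_i=\widetilde\zeta_i-b .
\]
The two summands of $\widetilde\zeta_i$ are orthogonal and have norm at most $7r$, so $\norm{\zeta_i}\leq20r=n$.

We have $Q_j\widetilde\zeta_i=Q_j\eta_i$ except on an event $B_j\subset\{\norm{Q_{\leq j}\eta_i}>r\}$, where $Q_j\widetilde\zeta_i=Q_j\eta_i'$. Thus $Q_jb=\E[Q_j(\eta_i'-\eta_i);B_j]$. Testing against unit vectors and using the Cauchy--Schwarz and Markov inequalities gives
\[
 \norm{Q_jb}^2\leq3\lambda_j\Prob(B_j)\leq3\lambda_jr^{-2}(t_1+\dots+t_j).
\]
By \eqref{eq:blocks}, $\norm b^2\leq12s^2/r^2$.

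Finally, the blocks $M_{lj}=Q_lMQ_j$ satisfy $M_{jj}\preceq3Q_j\Sigma_xQ_j$, which bounds the trace. Since $M\succeq0$, we have $\norm M_\op\leq\sum_j\norm{M_{jj}}_\op\leq6\sigma^2$ and $\norm{M_{lj}}_F^2\leq\tr(M_{ll})\norm{M_{jj}}_\op\leq9t_l\lambda_j$. Summing over $l\leq j$ and using symmetry gives $\norm M_F^2\leq72s^2$. For \eqref{eq:moments}, note that $\sigma_2^2/m\leq\sqrt d\,\delta/h$.
\end{proof}

\section{Gaussian convolution away from equilibrium}\label{sec:conv}

Let $\xi$ be centred, with $\norm\xi\leq1$ and covariance $S$. Let $\xi'$ be a copy of $\xi$ and let $Z\sim\gamma$, all three independent. Since $e^t\leq1+t+t^2$ for $|t|\leq1$,
\begin{equation}\label{eq:chi}
 \tfrac12W_2^2(\Law(Z+\xi),\gamma)\leq\KL(\Law(Z+\xi)\,|\,\gamma)\leq\chi^2(\Law(Z+\xi)\,|\,\gamma)=\E e^{\ip\xi{\xi'}}-1\leq\norm S_F^2 .
\end{equation}
Bounds of this form are known; see \cite[Theorem~2.5]{PW26b}. If $Z$ is replaced by a general vector $P$, convexity shows only that the relative entropy increases by at most $\frac12\tr S$. The next result replaces the trace by the Frobenius norm, with no regularity assumption on the density of $P$.

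\begin{proposition}\label{prop:conv}
Let $\xi$ be centred, with $\norm\xi\leq1$ and covariance $S$. Let $P$ be independent of $\xi$, with finite second moment and finite $\Ent(P)$. If $0<\theta\leq1$ and $\theta\geq30\norm S_\op$, then for every $z_0\in\R^d$,
\begin{equation}\label{eq:conv}
 \Ent(P+\xi)+\tfrac12\tr S\leq\Ent(P)+\frac\theta2W_2^2(\Law(P),\Normal(z_0,I_d))+\frac{83}\theta\norm S_F^2 .
\end{equation}
In particular, $\KL(\Law(P+\xi)\,|\,\gamma)\leq(1+\theta)\KL(\Law(P)\,|\,\gamma)+83\norm S_F^2/\theta$.
\end{proposition}

\begin{proof}
By translation we may take $z_0=0$. Put $Y=P+\xi$ and $\ell_a(z)=\exp(\ip az-\norm a^2/2)$, and define the convex functions
\[
 \Phi_0(z)=\E\ell_{\xi'}(z),\qquad\Phi_1(z)=\E[\xi'^\top S\xi'\,\ell_{\xi'}(z)],\qquad\Phi=\Phi_0+\frac{30}\theta\Phi_1 .
\]
Thus $\Phi$ is an average of the $\ell_{\xi'}$ with weights $1+30\xi'^\top S\xi'/\theta\in[1,2]$. Consider its Moreau envelope
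\[
 f(y)=\min_z\left\{\Phi(z)+\frac\theta2\norm{y-z}^2\right\}.
\]
This function is convex and differentiable, with at most quadratic growth. The minimiser is $z(y)=y-\nabla f(y)/\theta$, and it is $1$-Lipschitz in $y$.

The difference $\Ent(P)-\Ent(Y)$ is the relative entropy of $\Law(\xi,Y)$ with respect to $\Law(\xi)\otimes\Law(Y)$. Apply the variational bound $\KL(\mu\,|\,\nu)\geq\int\phi\,d\mu+1-\int e^\phi d\nu$ with $\phi(a,y)=\log\ell_a(z(y))$. As $\E\ip\xi Y=\tr S$, this gives
\begin{equation}\label{eq:variational}
 \Ent(P)-\Ent(Y)\geq\tfrac12\tr S+1-\frac1\theta\E\ip\xi{\nabla f(Y)}-\E\Phi_0(z(Y)).
\end{equation}
Convexity, Jensen's inequality and the definition of $f$ give, in turn,
\begin{align*}
 \E\ip\xi{\nabla f(Y)}&\leq\E[f(P+2\xi)-f(P+\xi)]\leq\E[f(P+2\xi)-f(P)]\\
 &\leq\E[\Phi(z(P)+2\xi)-\Phi(z(P))].
\end{align*}
For $\norm a\leq1$ we have $\E\ell_a(z+2\xi)-\ell_a(z)\leq5a^\top Sa\,\ell_a(z)$, since $e^{2t}\leq1+2t+5t^2$ on $[-1,1]$. The last display is therefore at most $10\,\E\Phi_1(z(P))$. Moreover $\norm{z(P)-z(Y)}\leq1$, so $\Phi_1(z(P))\leq e\,\Phi_1(z(Y))$. As $10e\leq30$, \eqref{eq:variational} yields
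\[
 \Ent(P)-\Ent(Y)\geq\tfrac12\tr S+1-\E\Phi(z(Y)).
\]
Couple $P$ optimally with $Z\sim\gamma$, independently of $\xi$. Then
$\Phi(z(Y))\leq f(Y)\leq\Phi(Z+\xi)+\frac\theta2\norm{P-Z}^2$, and
\[
 \E\Phi(Z+\xi)=\E\left[\left(1+\frac{30}\theta\xi'^\top S\xi'\right)e^{\ip\xi{\xi'}}\right]\leq1+\norm S_F^2+\frac{30e}\theta\norm S_F^2 .
\]
This proves \eqref{eq:conv}. The last claim follows from \eqref{eq:T2} and $\E\norm Y^2=\E\norm P^2+\tr S$.
\end{proof}

It follows that the kinetic energy injected by a trimmed gradient is almost entirely offset by the change in entropy.

\begin{lemma}\label{lem:kick}
In the setting of Lemma~\ref{lem:trim}, let $h\leq1$, $0<\tau\leq1$ and $n\geq180\sigma^2/\tau$. Let $P$ be independent of $\widehat\eta=\widehat\eta(x)$, with finite second moment and finite $\Ent(P)$. Let $W=W_2(\Law(P),\Normal(z_0,I_d))$ for some $z_0$. Then
\[
 \Ent(P-h\widehat\eta)+\tfrac12h^2\E\norm{\widehat\eta}^2\leq\Ent(P)+h(\tau W^2+C\delta^2/\tau).
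\]
\end{lemma}

\begin{proof}
Condition on $\mathcal G$ and write $-h\widehat\eta=-hb+\sum_i\xi_i$, where $\xi_i=-\zeta_i/n$. Each $\xi_i$ has norm at most one and covariance $S=M/n^2$. With $\theta=\tau/n$, we have $\norm S_F\leq9\delta/n$ and $30\norm S_\op\leq\theta\leq1$. By \eqref{eq:chi} and the triangle inequality, the law of every partial sum $P+\xi_1+\dots+\xi_i$ is within $W+\sqrt2m\norm S_F\leq W+13h\delta$ of $\Normal(z_0,I_d)$. Applying \eqref{eq:conv} $m$ times bounds the conditional value of $\Ent(P-h\widehat\eta)+\frac m2\tr S$ by
\[
 \Ent(P)+\tfrac12\tau h(W+13h\delta)^2+Ch\delta^2/\tau .
\]
Now average over $\mathcal G$, using convexity of $\Ent$ in the law and $h^2\E\norm{\widehat\eta}^2=m\E\tr S+h^2\E\norm b^2$.
\end{proof}

\section{Convergence and bias bounds}\label{sec:bias}

\begin{theorem}\label{thm:bias}
There are universal constants $c_0,C_0>0$ with the following property. Suppose Assumptions~\ref{ass:V} and~\ref{ass:noise} hold with $\alpha=1$, and
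\begin{equation}\label{eq:stepsize}
 h\leq c_0\kappa^{-3/4},\qquad m\geq4+\log d,\qquad n\geq C_0(\sigma^2+\sigma_2).
\end{equation}
Then, with $e_h=\kappa^2h^3+\kappa^3h^4$, every $\mu$ with $\KL(\mu\,|\,\pi)<\infty$ satisfies
\begin{equation}\label{eq:bias}
 \KL(\mu R_{K,m}\,|\,\pi)\leq\frac34\KL(\mu\,|\,\pi)+C_0\left(\frac{s^2}{n^2}+e_hd\right).
\end{equation}
\end{theorem}

The noise thus contributes $\mathcal O(hs/m)$ to the asymptotic $W_2$ bias, under a second moment assumption and uniformly in $\kappa$ and $d$.

The proof uses two lemmas about the motion between kicks. For a position and momentum $(X_t,P_t)$, write
\begin{align*}
 H(t)&=\KL(\Law(X_t,P_t)\,|\,\pi\otimes\gamma),&H^x(t)&=\KL(\Law(X_t)\,|\,\pi),\\
 \Pot(t)&=\E V(X_t)-\textstyle\int Vd\pi,&w(t)&=\tfrac12W_2^2(\Law(X_t),\pi),
\end{align*}
and let $T_t$ be the optimal transport map from $\Law(X_t)$ to $\pi$. Note that
\begin{equation}\label{eq:free_energy}
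 H(t)=\Ent(X_t,P_t)+\tfrac12\E\norm{P_t}^2+\Pot(t)+\text{constant}.
\end{equation}

\begin{lemma}\label{lem:acc}
Suppose Assumption~\ref{ass:V} holds. Let $(X_t,P_t)=(X+tP,P)$ for $t\in\R$, with $H(0)<\infty$. Then $w$ is continuously differentiable, $w'(t)=\E\ip P{X_t-T_t(X_t)}$, and in the sense of distributions
\[
 w''\leq\Pot+2H-3H^x .
\]
\end{lemma}

This is a free-motion form of the acceleration estimate of \cite{Lu26}, which has been adapted to Hamiltonian Monte Carlo in \cite{MW26,MSWW26,Bou26}. We claim no novelty for it. The appendix gives a proof under the hypotheses used here.

\begin{lemma}\label{lem:flight}
Suppose Assumption~\ref{ass:V} holds with $\alpha=1$, and $\kappa h^2\leq1$. Let $H=\KL(\Law(X,P)\,|\,\pi\otimes\gamma)<\infty$ and $D=d+H$. For $a\in[0,1]$ put $Y_a=X+ahP$ and $F_a=\nabla V(Y_a)$, and let $G=\E\norm{F_0}^2$. Then, for $a,u\in[0,1]$,
\begin{gather}
 \E\norm P^2\leq CD,\qquad\E\norm{F_a}^2\leq C\kappa D,\qquad\E\norm{F_a-F_u}^2\leq C\kappa^2h^2D,\label{eq:f1}\\
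 \Omega_a^2:=\E\,W_2^2\big(\Law(P\mid Y_a),\Normal(ahF_a,I_d)\big)\leq4H+C\kappa^2h^4D,\label{eq:f2}\\
 |\E\ip{F_a}{F_u}-G|\leq C\big(\kappa^{3/2}h\sqrt{DH}+\kappa^2h^2D\big).\label{eq:f3}
\end{gather}
\end{lemma}

\begin{proof}
The bound on $P$ follows from \eqref{eq:T2}. For $G$ we use the known fact that $\nabla V$ is sub-Gaussian under $\pi$. Indeed, $V(x-z)\leq V(x)-\ip{\nabla V(x)}z+\kappa\norm z^2/2$ implies $\int e^{\ip z{\nabla V}}d\pi\leq e^{\kappa\norm z^2/2}$. Averaging over $z\sim\Normal(0,I_d/(2\kappa))$ gives $\int e^{\norm{\nabla V}^2/(4\kappa)}d\pi\leq2^{d/2}$. The entropy inequality then yields $G\leq4\kappa H+2\kappa d$. The rest of \eqref{eq:f1} follows because $\nabla V$ is $\kappa$-Lipschitz.

Put $t=ah$. Under $\pi\otimes\gamma$, the law of $p$ given $x+tp=y$ is $\nu_y(dp)\propto\exp\{-V(y-tp)-\norm p^2/2\}dp$, to which \eqref{eq:T2} applies. By the chain rule for relative entropy, $\E W_2^2(\Law(P\mid Y_a),\nu_{Y_a})\leq2H$. With $\gamma_y=\Normal(t\nabla V(y),I_d)$, \eqref{eq:T2} also gives
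\[
 W_2^2(\gamma_y,\nu_y)\leq t^2\int\norm{\nabla V(y-tp)-\nabla V(y)}^2\gamma_y(dp)\leq\kappa^2t^4\{d+t^2\norm{\nabla V(y)}^2\}.
\]
The triangle inequality and \eqref{eq:f1} prove \eqref{eq:f2}.

Comparing means in \eqref{eq:f2}, we find that $j_a=\E[P\mid Y_a]$ satisfies
\begin{equation}\label{eq:current}
 \norm{j_a-ahF_a}_{L^2}\leq\Omega_a,\qquad\norm{j_a}_{L^2}\leq C(\sqrt H+h\sqrt{\kappa D}).
\end{equation}
Hence $\frac d{da}\E\norm{F_a}^2=2h\E\ip{\nabla^2V(Y_a)F_a}{j_a}$ is bounded in absolute value by the right-hand side of \eqref{eq:f3}. To conclude, use $2\ip{F_a}{F_u}=\norm{F_a}^2+\norm{F_u}^2-\norm{F_a-F_u}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We show that $H(t)$ increases little along a trajectory. Lemma~\ref{lem:acc} then implies that, on average over time, not much more than two thirds of it lies in the position.

Let $\tau\in(0,1]$ be a universal constant, to be fixed at the end. In this proof $C$ does not depend on $\tau$. For suitable $c_0$ and $C_0$, \eqref{eq:stepsize} gives $\kappa h^2\leq1$, $e_h\leq\tau^2$ and the conditions of Lemmas~\ref{lem:trim} and~\ref{lem:kick}. All laws are taken conditionally on the schedule $(u_k)$, and averages over the schedule are denoted by a bar. Neither free motion nor a kick increases $\Ent(X_t,P_t)$, and second moments stay bounded. Thus $H$, $H^x$ and $\Pot$ are bounded, uniformly in time and in the schedule.

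\emph{Step 1: a single kick.} Fix $u_0,\dots,u_{k-1}$, write $u=u_k$ and $t=(k+a)h$, and use the notation of Lemma~\ref{lem:flight} for $(X,P)=(X_{kh},P_{kh})$. In particular, $H=H(kh)$. Put
\[
 \Err=\tau H+\tau^{-1}(\delta^2+e_hD),\qquad v(a)=\E V(Y_a)-\textstyle\int Vd\pi,\qquad B_u=\E\ip{F_u}{\widehat\eta},
\]
where $\widehat\eta=\widehat\eta(Y_u)$ is conditionally independent of $(X,P)$ given $Y_u$. By \eqref{eq:moments}, Lemma~\ref{lem:flight} and Young's inequality, each of
\begin{equation}\label{eq:small}
 h|\E\ip{F_a}{F_u}-G|,\quad\tau\Omega_u^2,\quad\delta\Omega_u,\quad\kappa h^2\delta\sqrt D,\quad h^2|B_u|,\quad h^3G,\quad\kappa h^3\E\norm{F_u+\widehat\eta}^2
\end{equation}
is at most $C\Err$.

For $a<u$ we have $X_t=Y_a$. For $a\geq u$ we have $X_t=Y_a-(a-u)h^2(F_u+\widehat\eta)$, so
\[
 \Pot(t)\leq v(a)-(a-u)h^2\E\ip{F_a}{F_u+\widehat\eta}+\tfrac12\kappa h^4\E\norm{F_u+\widehat\eta}^2 .
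\]
Here $|\E\ip{F_a}{\widehat\eta}-B_u|\leq C\kappa h\delta\sqrt D$, by \eqref{eq:moments} and \eqref{eq:f1}. Hence, for all $a\in[0,1]$,
\begin{equation}\label{eq:potential}
 \Pot(t)\leq v(a)-(a-u)_+h^2(G+B_u)+Ch\Err .
\end{equation}

The sum $\Ent(X_t,P_t)+\frac12\E\norm{P_t}^2$ changes only at the kick, where its second term changes by
\[
 -h\E\ip P{F_u}+\tfrac12h^2\E\norm{F_u}^2-h\E\ip{P-hF_u}{\widehat\eta}+\tfrac12h^2\E\norm{\widehat\eta}^2 .
\]
We have $h\E\ip P{F_u}=v'(u)$, and $|\E\ip P{\widehat\eta}-uhB_u|\leq C\delta\Omega_u$ by \eqref{eq:current}. Apply Lemma~\ref{lem:kick} conditionally on $Y_u$, with $z_0=uhF_u$. It shows that the change in $\Ent$, plus $\frac12h^2\E\norm{\widehat\eta}^2$, is at most $h(\tau\Omega_u^2+C\delta^2/\tau)$. The sum therefore changes by at most
\[
 -v'(u)+\tfrac12h^2G+(1-u)h^2B_u+Ch\Err .
\]
Together with \eqref{eq:free_energy} and \eqref{eq:potential}, this gives
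\begin{equation}\label{eq:entropy}
 H(t)\leq H+v(a)-v(0)+1_{\{u\leq a\}}\left\{-v'(u)+(\tfrac12-a+u)h^2G+(1-a)h^2B_u\right\}+Ch\Err .
\end{equation}

By Lemma~\ref{lem:acc}, $w'$ jumps at the kick by $-h\E\ip{F_u+\widehat\eta}{Y_u-T(Y_u)}$, where $T$ transports $\Law(Y_u)$ optimally to $\pi$. Strong convexity gives $\ip{\nabla V(y)}{y-z}\geq V(y)-V(z)+\norm{y-z}^2/2$. Using \eqref{eq:moments} and Young's inequality for the term in $\widehat\eta$, we see that the jump is at most
\begin{equation}\label{eq:jump}
 -hv(u)+Ch\delta^2 .
\end{equation}

\emph{Step 2: averaging over the kick time.} The quantities $H$, $G$, $\Err$ and the function $v$ do not depend on $u$. Integrating \eqref{eq:potential} and \eqref{eq:entropy} over $u$ gives
\begin{align}
 \int_0^1\Pot(t)\,du&\leq v(a)-\tfrac12a^2h^2G+C\Err,\label{eq:avV}\\
 \int_0^1H(t)\,du&\leq H+\tfrac12(a-a^2)h^2G+C(1-a+h)\Err .\label{eq:avH}
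\end{align}
Let $H_*$ and $\Err_*$ be the largest values of $\overline H(kh)$ and $\overline\Err$ over the $K$ steps, and let $H_0=\KL(\mu\,|\,\pi)$. Taking $a=1$ in \eqref{eq:avH} and summing over the steps yields
\begin{equation}\label{eq:Hstar}
 H_*\leq H_0+C\Err_* .
\end{equation}

\emph{Step 3: contraction.} We have $w(0)\leq H_0$ by \eqref{eq:T2}, and $w'(0)=0$ because $P_0$ is centred and independent of $X_0$. For each schedule, Taylor's formula gives
\[
 0\leq w(4)=w(0)+\int_0^4(4-t)\,dw'(t).
\]
Bound $dw'$ by Lemma~\ref{lem:acc} between the kicks and by \eqref{eq:jump} at the kicks, and then average over the schedule. In step $k$, the first term of \eqref{eq:jump} contributes $-h\int_0^1\{4-(k+u)h\}v(u)du$. This cancels the contribution of $v(a)$ in \eqref{eq:avV}. The terms in $G$ contribute
\[
 h^3G\int_0^1\{4-(k+a)h\}\left(a-\tfrac32a^2\right)da=\frac{h^4G}{24}\leq Ch\Err,
\]
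since $a-\frac32a^2$ has integral zero. As $\int_0^4(4-t)dt=8$, convexity of relative entropy now gives
\[
 24\,\KL(\mu R_{K,m}\,|\,\pi)\leq3\int_0^4(4-t)\overline{H^x}(t)\,dt\leq H_0+16H_*+C\Err_*\leq17H_0+C\Err_* .
\]
Finally, $e_h\leq\tau^2$ implies $\Err_*\leq2\tau H_*+\tau^{-1}(\delta^2+e_hd)$. For small $\tau$, \eqref{eq:Hstar} then gives
\begin{equation}\label{eq:Estar}
 \Err_*\leq4\tau H_0+2\tau^{-1}(\delta^2+e_hd).
\end{equation}
Since $17/24<3/4$, a sufficiently small universal $\tau$ proves \eqref{eq:bias}.
\end{proof}

\section{Query complexity}\label{sec:complexity}

Refining the parameters geometrically from one transition to the next keeps logarithms out of the leading term. We now return to general $\alpha$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:V} and~\ref{ass:noise} hold. Let $0<\varepsilon\leq1$, let $\KL(\mu\,|\,\pi)\leq H_0$ for a known $H_0$, and put $L=\log(2+H_0/\varepsilon^2)$. There is a sequence of transitions, started from $\mu$, whose output law $\widehat\mu$ satisfies $2\KL(\widehat\mu\,|\,\pi)\leq\varepsilon^2$. Hence $\sqrt\alpha W_2(\widehat\mu,\pi)\leq\varepsilon$ and $\TV(\widehat\mu,\pi)\leq\varepsilon$. On every run the number of queries is at most
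\begin{equation}\label{eq:complexity}
 C\left\{\frac s{\alpha\varepsilon}+\left(\frac{\sigma^2}\alpha+\frac{\sigma_2}{\sqrt\alpha}\right)L+\kappa^{3/4}\left(\frac{d^{1/3}}{\varepsilon^{2/3}}+L\right)\log(2d)\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $J$ be the least positive integer with $(8/7)^J\varepsilon^2\geq2H_0$, so that $J\leq CL$. Put $\varepsilon_j^2=(8/7)^{J-j}\varepsilon^2$. In transition $j=1,\dots,J$ take
\[
 K_j=\left\lceil C_1\kappa^{3/4}(1+d/\varepsilon_j^2)^{1/3}\right\rceil,\qquad
 m_j=\left\lceil4+\log d+\frac{C_1}{K_j}\left(\frac s{\varepsilon_j}+\sigma^2+\sigma_2\right)\right\rceil .
\]
For a large universal $C_1$, condition \eqref{eq:stepsize} holds and the last term of \eqref{eq:bias} is at most $\varepsilon_j^2/14$. By induction, the relative entropy after $j$ transitions is at most $\frac38\varepsilon_{j-1}^2+\frac1{14}\varepsilon_j^2=\frac12\varepsilon_j^2$. Summing $4m_jK_j$ over $j$ gives \eqref{eq:complexity}. The other two guarantees follow from \eqref{eq:T2} and Pinsker's inequality.
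\end{proof}

If the variance depends on the position and an envelope for it is known, only the average of this envelope under $\pi$ enters the leading term.

\begin{corollary}\label{cor:growth}
Suppose Assumption~\ref{ass:V} holds and $\KL(\mu\,|\,\pi)\leq H_0$ for a known $H_0$. Let $\eta$ be jointly measurable and centred, with $\E_\omega\norm{\eta(x,\omega)}^2\leq\ell(x)^2$ for a known Lipschitz function $\ell$. Suppose $\int\ell^2d\pi\leq\bar\sigma^2$ for a known $\bar\sigma>0$. Then the accuracy of Theorem~\ref{thm:upper} is reached with an expected number of queries at most
\[
 C\frac{\bar\sigma^2}{\alpha\varepsilon}+\mathcal O(\varepsilon^{-2/3}),
\]
where the implied constant may depend on all parameters other than $\varepsilon$.
\end{corollary}

\begin{proof}
Replace each query at $x$ by the mean of $\lfloor1+\ell(x)^2/\bar\sigma^2\rfloor$ queries. Assumption~\ref{ass:noise}(b) then holds with $\sigma=\sigma_2=\bar\sigma$. Transition $j$ makes at most $C\bar\sigma^2/\varepsilon_j+\mathcal O(\varepsilon_j^{-2/3})$ such averaged queries, as the $\varepsilon_j$ are bounded. In that transition $H_*\leq C\varepsilon_j^2$, by \eqref{eq:Hstar} and \eqref{eq:Estar}. By \eqref{eq:T2} and \eqref{eq:f1}, each query point $Y=X_{kh}+u_khP_{kh}$ satisfies
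\[
 W_2^2(\Law(Y),\pi)\leq C(\varepsilon_j^2+d/K_j^2)=\mathcal O(\varepsilon_j^{4/3}).
\]
Since $\ell$ is Lipschitz, an averaged query has expected cost at most $3+\mathcal O(\varepsilon_j^{4/3})$. Sum over $j$.
\end{proof}

This covers the second moment setting of \cite{PW26a}, where $\E_\omega\norm{\eta(x,\omega)-\eta(y,\omega)}^2\leq C_G\norm{x-y}^2$ and the variance has mean $\sigma_\pi^2$ under $\pi$. If these constants are known and the minimiser of $V$ lies within $\sqrt{d/\alpha}$ of the origin, one may take
\[
 \ell(x)=\sigma_\pi+\sqrt{C_G}\big(\norm x+2\sqrt{d/\alpha}\big),\qquad\bar\sigma=\sigma_\pi+4\sqrt{C_Gd/\alpha}.
\]
So a cost of order $1/\varepsilon$ in $W_2$ is attainable there without a fourth moment.

\section{Lower bounds from spiked noise}\label{sec:lower}

Fix the parameters in Assumptions~\ref{ass:V} and~\ref{ass:noise}. Call $(V,g)$ \emph{admissible} if both assumptions hold and the minimiser of $V$ lies within $\sqrt{d/\alpha}$ of the origin. An algorithm may be randomised, and may choose its queries and its stopping time adaptively.

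\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\leq1/40$. Suppose that, for every admissible pair, an algorithm makes at most $N$ queries in expectation and its output law satisfies $\min\{\sqrt\alpha W_2(\widehat\mu,\pi),\TV(\widehat\mu,\pi)\}\leq\varepsilon$. Then
\[
 N\geq\frac s{200\,\alpha\varepsilon}.
\]
\end{theorem}

Both proofs in this section use the following construction. It suffices to treat case (a). Indeed, case (b) contains case (a) with $\Sigma$ equal to $\sigma^2$ times a projection of rank $\lfloor\sigma_2^2/\sigma^2\rfloor$, and then $\norm\Sigma_F\geq\sigma\sigma_2/\sqrt2$. Choose coordinates in which $\Sigma$ is diagonal. Given $\Delta>0$ and signs $\varsigma\in\{-1,1\}^d$, put
\begin{equation}\label{eq:spikes}
 a_i=\frac{\Sigma_{ii}}{\norm\Sigma_F},\qquad\Delta_i=\Delta a_i,\qquad
 p_i=\frac{\Delta_i^2}{\Delta_i^2+\Sigma_{ii}}\leq\frac{\Delta\Delta_i}{\norm\Sigma_F}.
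\end{equation}
Let $\omega$ have independent coordinates, where $\omega_i$ equals $\varsigma_i\Delta_i/p_i$ with probability $p_i$ (a \emph{spike}) and is zero otherwise. If $\Sigma_{ii}=0$, take $p_i=0$ and $\omega_i=0$. Then $\omega$ has covariance $\Sigma$ and mean $\vartheta=(\varsigma_i\Delta_i)_i$, with $\norm\vartheta=\Delta$. This is a one-sided, anisotropic version of the tensorised spikes of \cite{PW26a}. Hiding a shift in rare replies is the idea behind the one-dimensional lower bound of \cite{CCDR26}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Delta=20\varepsilon\leq1/2$, the target $\pi_\varsigma=\Normal(\vartheta,I_d)$ and $g(x,\omega)=x-\omega$. The function
\[
 f_\varsigma(x)=\sin\Big(\sum_ia_i\varsigma_i\sin x_i\Big)
\]
is $1$-Lipschitz and bounded by one. Its means under $\widehat\mu$ and $\pi_\varsigma$ therefore differ by at most $2\varepsilon=\Delta/10$.

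Under $\pi_\varsigma$ the sum has the law of $A+B$, where $Z\sim\gamma$ and
\[
 A=\sum_ia_i\sin\Delta_i\cos Z_i,\qquad B=\sum_ia_i\cos\Delta_i\sin Z_i .
\]
We have $|A|\leq\Delta$, $\E A\geq e^{-1/2}(1-\Delta^2/6)\Delta$ and $\E B^2\leq1/2$. By the symmetry $Z\mapsto-Z$,
\[
 \int f_\varsigma\,d\pi_\varsigma=\E[\sin A\cos B]\geq\E A-\frac{\Delta^3}6-\frac\Delta2\E B^2\geq\frac\Delta4 .
\]

Now draw $\varsigma$ uniformly and run the algorithm, with output $X$. Let $I$ be the set of coordinates in which a spike occurs before it stops. Wald's identity gives $\Prob(i\in I)\leq Np_i$. With the spike indicators and the internal randomness fixed, reversing all signs outside $I$ changes neither $I$ nor $X$. This reversal is thus a measure-preserving involution. Since $\sin(y+z)+\sin(y-z)\leq2|y|$,
\[
 \E f_\varsigma(X)\leq\E\sum_{i\in I}a_i\leq N\sum_ia_ip_i\leq\frac{N\Delta^2}{\norm\Sigma_F}.
\]
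Hence $N\Delta^2/\norm\Sigma_F\geq\Delta/4-\Delta/10$, that is, $N\geq3\norm\Sigma_F/(400\varepsilon)$. This implies the claim in both cases.
\end{proof}

Let $N^\star(\varepsilon)$ be the minimax expected number of queries over admissible pairs. The accuracy criterion may be any one of $\sqrt\alpha W_2\leq\varepsilon$, $\TV\leq\varepsilon$ and $2\KL\leq\varepsilon^2$. By \eqref{eq:T2}, the initial law $\mu=\Normal(0,I_d/\alpha)$ satisfies $\KL(\mu\,|\,\pi)\leq2\kappa^2d$ for every admissible $V$. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus give \eqref{eq:main} and the following result.

\begin{corollary}\label{cor:minimax}
For every $d$, $\alpha$, $\beta$ and every choice of the parameters in Assumption~\ref{ass:noise},
\[
 \frac s{200\,\alpha}\leq\liminf_{\varepsilon\to0}\varepsilon N^\star(\varepsilon)\leq\limsup_{\varepsilon\to0}\varepsilon N^\star(\varepsilon)\leq\frac{Cs}\alpha .
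\]
If $\Sigma=\sigma^2I_d$, with $\kappa$ and $\sigma^2/\alpha$ fixed, then $N^\star(\varepsilon)$ is of order $\sqrt d/\varepsilon$, uniformly over $d\geq1$ and $\varepsilon\leq1/(40\log(ed))$.
\end{corollary}

We finally show that robust gradient estimation cannot make \eqref{eq:SGLD} optimal. Let $\Psi:(\R^d)^m\to\R^d$ be measurable and \emph{translation-equivariant}, meaning that $\Psi(g_1+z,\dots,g_m+z)=\Psi(g_1,\dots,g_m)+z$ for all $z$. Consider
\begin{equation}\label{eq:robust}
 X_{k+1}=X_k-h\Psi\big(g(X_k,\omega_{k,1}),\dots,g(X_k,\omega_{k,m})\big)+\sqrt{2h}Z_{k+1}.
\end{equation}
This includes the minibatch mean, trimmed means, medians of means and the estimator of Section~\ref{sec:scheme}. It does not include clipping about a fixed origin.

\begin{theorem}\label{thm:momentum}
Let $0<\varepsilon\leq\kappa^{-3/2}/2$. Fix $0<h\leq1/\beta$, positive integers $m$ and $k$, a translation-equivariant $\Psi$ and an initial law with finite second moment. If \eqref{eq:robust} satisfies $\sqrt\alpha W_2(\Law(X_k),\pi)\leq\varepsilon$ for every admissible pair, then the number of queries satisfies
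\[
 mk\geq c\sqrt{\frac\kappa{\log(2\kappa)}}\;\frac s{\alpha\varepsilon}.
\]
\end{theorem}

\begin{proof}
We show that accuracy for a wide Gaussian forces $\Psi$ to respond to spikes, and that this response spoils the tails of a narrow Gaussian. Put $N=mk$ and $\rho=1-(1-h)^k$. For the targets $\Normal(\pm e_1,I_d)$ with exact gradients, the two values of $\E X_k$ differ by $2\rho e_1$. Hence $\rho\geq1-\varepsilon\geq1/2$, and so $kh\geq1/2$.

\emph{The wide target.} Use \eqref{eq:spikes} with $\Delta=8\varepsilon$ and $\eta=\omega-\vartheta$. By equivariance, the estimate in \eqref{eq:robust} is $\nabla V(X_k)-\vartheta$ plus an independent copy of the bounded vector $U=\Psi(\omega_{0,1},\dots,\omega_{0,m})$. For $\pi=\gamma$ we have $\E X_k=(1-\rho)\E X_0-\rho(\E U-\vartheta)$. Thus $\E U-\vartheta$ lies within $2\varepsilon=\Delta/4$ of a vector that does not depend on $\varsigma$. It follows that the average of $\ip\vartheta{\E U}$ over $\varsigma$ is at least $3\Delta^2/4$. Let
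\[
 b_i=\E U_i-\E[U_i\mid\text{the batch has no spike in coordinate }i].
\]
The subtracted term does not depend on $\varsigma_i$. So we can fix $\varsigma$ such that $\sum_i\Delta_i|b_i|\geq3\Delta^2/4$. For $I=\{i:|b_i|\geq\Delta_i/2>0\}$ we then have $\sum_{i\in I}\Delta_i|b_i|\geq\Delta^2/4$, and hence
\begin{equation}\label{eq:response}
 \sum_{i\in I}b_i^2\geq\Delta^2/16=4\varepsilon^2 .
\end{equation}

\emph{The narrow target.} Take $\pi=\Normal(0,I_d/\kappa)$ with the same noise. The vector $\sqrt\kappa(X_k-\E X_k)$ is the sum of its exact-gradient counterpart and the independent vector
\[
 S=-h\sqrt\kappa\sum_{j=0}^{k-1}(1-\kappa h)^j(U^{(j)}-\E U),
\]
where the $U^{(j)}$ are independent copies of $U$. Both chains have accuracy $\varepsilon$, and centring does not increase $W_2$. Therefore $W_2(\Law(Z+S),\gamma)\leq2\sqrt\kappa\varepsilon$ for an independent $Z\sim\gamma$. The marginal distances $w_i=W_2(\Law(Z_i+S_i),\Normal(0,1))$ thus satisfy $\sum_iw_i^2\leq4\kappa\varepsilon^2$. By \eqref{eq:response}, there is $i\in I$ with $w_i\leq\sqrt\kappa|b_i|$. Writing $y=|b_i|/(3\sqrt\kappa)$, we have
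\begin{equation}\label{eq:wi}
 w_i\leq3\kappa y,\qquad w_i\leq2\sqrt\kappa\varepsilon\leq1/\kappa .
\end{equation}

Let $k_0=\lceil1/(2\kappa h)\rceil\leq\min\{k,3k/\kappa\}$. Let $S'$ be the conditional expectation of $S_i$ given the spike indicators of coordinate $i$ in the batches with $j<k_0$. Let $A$ be the event that one of these spikes occurs. Then $\Prob(A)\leq q:=3Np_i/\kappa$. If $q>1/2$, then \eqref{eq:spikes} gives $N\geq\kappa\norm\Sigma_F/(6\Delta^2)$, which implies the claim. We may therefore assume $q\leq1/2$.

On $A^c$, the variable $S'$ is a constant of absolute value $\{1-(1-\kappa h)^{k_0}\}|b_i|/\sqrt\kappa\geq y$. Since $S'$ is centred, $\E[|S'|;A]\geq y/2$. Put $t=y/(4q)$ and $\varphi(z)=(|z|-t)_+^2$. The Cauchy--Schwarz inequality gives
\[
 \E\varphi(S')\geq(y/2-qt)^2/q=yt/4 .
\]
The function $z\mapsto\E\varphi(Z_i+z)$ is even, and its second derivative $2\Prob(|Z_i+z|>t)$ is at least one for $|z|\geq t$. It therefore exceeds its value at zero by at least $\varphi(z)/2$. Also, $\sqrt\varphi$ is $1$-Lipschitz and $\E\varphi(Z_i)\leq e^{-t^2/2}$. With Jensen's inequality, these facts give
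\[
 \frac{yt}8\leq\E\varphi(Z_i+S_i)-\E\varphi(Z_i)\leq w_i\big(2e^{-t^2/4}+w_i\big).
\]
By \eqref{eq:wi}, $t\leq48\kappa e^{-t^2/4}+24$, so $t\leq C\sqrt{\log(2\kappa)}$. On the other hand, $|b_i|\geq\Delta_i/2$ and \eqref{eq:spikes} give $t\geq\sqrt\kappa\norm\Sigma_F/(576N\varepsilon)$. Comparing the two bounds completes the proof.
\end{proof}

\begin{thebibliography}{MSWW26}

\bibitem[BM25]{BM25} N.~Bou-Rabee and M.~Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. \emph{Ann. Appl. Probab.} 35, 2025.

\bibitem[Bou26]{Bou26} N.~Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322, 2026.

\bibitem[CBL22]{CBL22} N.~S.~Chatterji, P.~L.~Bartlett and P.~M.~Long. Oracle lower bounds for stochastic gradient sampling algorithms. \emph{Bernoulli} 28, 2022.

\bibitem[CCDR26]{CCDR26} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

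\bibitem[CFG14]{CFG14} T.~Chen, E.~B.~Fox and C.~Guestrin. Stochastic gradient Hamiltonian Monte Carlo. \emph{ICML}, 2014.

\bibitem[DK19]{DK19} A.~S.~Dalalyan and A.~Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.} 129, 2019.

\bibitem[DNR23]{DNR23} A.~Das, D.~Nagaraj and A.~Raj. Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. \emph{COLT}, 2023.

\bibitem[HS16]{HS16} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem[Lu26]{Lu26} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

\bibitem[LW25]{LW25} L.~Li and Y.~Wang. A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics. 2025. arXiv:2207.09304.

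\bibitem[MSWW26]{MSWW26} S.~Mitra, V.~Srinivasan, X.~Wang and A.~Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.

\bibitem[MW26]{MW26} P.~Monmarch\'e and L.~Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086, 2026.

\bibitem[OV00]{OV00} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.

\bibitem[OW26]{OW26} W.~Ou and X.~Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

\bibitem[PW26a]{PW26a} D.~Paulin and P.~A.~Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651, 2026.

\bibitem[PW26b]{PW26b} D.~Paulin and P.~A.~Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632, 2026.

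\bibitem[SL19]{SL19} R.~Shen and Y.~T.~Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.

\bibitem[Vil03]{Vil03} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem[WT11]{WT11} M.~Welling and Y.~W.~Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.

\bibitem[XR26]{XR26} Y.~Xiong and V.~Rao. Wasserstein bounds for Euler and randomized midpoint Langevin sampling with noisy gradients. arXiv:2610.37858, 2026.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:acc}}

We follow the method of \cite[Sections~4 and~5]{Lu26}. Let $q_t$ be the density of $X_t$. We use the theorems of Brenier and McCann \cite[Theorems~2.12 and~4.8]{Vil03}. The optimal coupling of $q_t$ and $\pi$ is unique and is induced by the gradient $T_t$ of a convex function. The absolutely continuous part $\nabla T_t$ of its distributional derivative satisfies $q_t=\pi(T_t)\det\nabla T_t$, $q_t$-almost everywhere. Taking logarithms and integrating gives
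\begin{equation}\label{eq:MA}
 \E\log\det\nabla T_t(X_t)=H^x(t)-\Pot(t).
\end{equation}

\emph{First derivative.} Put $\psi(t)=\E\ip P{X_t-T_t(X_t)}$. Coupling $X_{t+r}$ with $T_t(X_t)$ gives
\[
 w(t+r)\leq w(t)+r\psi(t)+\tfrac12r^2\E\norm P^2 .
\]
Hence $w(t)-\frac12t^2\E\norm P^2$ is concave, with supergradient $\psi(t)-t\E\norm P^2$. Suppose $t_l\to t$. In any weak limit $(X,P,Y)$ of $(X,P,T_{t_l}(X_{t_l}))$, the pair $(X_t,Y)$ is an optimal coupling, so $Y=T_t(X_t)$. The three marginals are fixed and have finite second moments, so $\psi(t_l)\to\psi(t)$. Thus $w$ is continuously differentiable and $w'=\psi$.

\emph{Second derivative for smooth laws.} Suppose first that $(X,P)=(A,B)+\sqrt\epsilon(Z_1,Z_2)$, where $(A,B)$ is bounded and $(Z_1,Z_2)$ is an independent standard Gaussian vector. Let $j_t(x)$ and $\Theta_t(x)$ be the mean and covariance of $P$ given $X_t=x$. Under this conditioning, the law of $(A,B)$ is reweighted by
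\[
 \exp\left\{\frac{\ip x{A+tB}-\norm{A+tB}^2/2}{\epsilon(1+t^2)}\right\},
\]
and $P$ is the sum of $B+t(x-A-tB)/(1+t^2)$ and an independent $\Normal(0,\epsilon I_d/(1+t^2))$ vector. So $q$, $j$ and $\Theta$ are smooth. Locally uniformly in $t$, the matrices $\nabla j$, $\Theta$ and $\Theta^{-1}$ are bounded, while $j$ and $\partial_tj$ grow at most linearly in $x$.

The first two moment equations of free motion give
\[
 \partial_tq+\nabla\cdot(qj)=0,\qquad\mathsf a:=\partial_tj+(j\cdot\nabla)j=-q^{-1}\nabla\cdot(q\Theta).
\]
The flow of $j$ from time $t$ to $t+r$ therefore transports $q_t$ to $q_{t+r}$. By dominated convergence it equals $x+rj_t(x)+\frac12r^2\mathsf a_t(x)+o(r^2)$ in $L^2(q_t)$. Couple it with $T_t(x)$. At every $t$ at which $w$ is twice differentiable, this gives
\[
 w''(t)\leq\E\norm{j_t}^2+\E\ip{\mathsf a_t}{X_t-T_t},
\]
where all fields are evaluated at $X_t$.

In the last term insert a smooth cutoff $\chi(x/R)$ and integrate by parts. The term containing the derivative of the cutoff is $\mathcal O(1/R)$, since $\Theta_t$ is bounded and $x-T_t(x)$ is $q_t$-integrable. The singular part of the derivative of $T_t$ is positive semidefinite, so its contribution is non-positive. The remaining integrand satisfies
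\[
 \tr\{\Theta_t(I_d-\nabla T_t)\}\leq\tr\Theta_t-d-\log\det\Theta_t-\log\det\nabla T_t,
\]
because $\tr M\geq d+\log\det M$ for $M\succ0$. Letting $R\to\infty$ and using \eqref{eq:MA}, we obtain
\[
 w''(t)\leq\E\left[\norm{j_t}^2+\tr\Theta_t-d-\log\det\Theta_t\right]-H^x(t)+\Pot(t).
\]
The bracket equals $2\KL(\Normal(j_t,\Theta_t)\,|\,\gamma)$. Among laws with a given mean and covariance, the Gaussian has the least relative entropy with respect to $\gamma$. By the chain rule, the expectation of the bracket is thus at most $2\{H(t)-H^x(t)\}$. This proves the inequality almost everywhere. It also holds in distributions, since the singular part of $w''$ is non-positive by the concavity above.

\emph{General laws.} Condition $(X,P)$ on balls of increasing radius, and add independent Gaussian vectors of vanishing variance. The resulting laws have the form just treated and converge to $\Law(X,P)$ in $W_2$. The limit superior of their values of $\Ent$ is at most $\Ent(X,P)$, because $\Ent$ converges under the conditioning and does not increase under convolution. Hence $w$ and $\Pot$ converge locally uniformly in $t$. By \eqref{eq:free_energy}, the approximating values of $H(t)$ are at most $H(t)+o(1)$, also locally uniformly. Finally, $H^x(t)$ is non-negative and lower semicontinuous in the law. Testing the inequality against a non-negative smooth function of compact support and applying Fatou's lemma completes the proof. \qed

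\end{document}
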